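\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\ep{\varepsilon}
\def\phi{\varphi}
\def\be{\begin{equation}}
\def\en{\end{equation}}

\title{\large\bf GAUSSIAN NEEDLES \\ AND DILATION OF BOREL SETS
\thanks{Key words: Gaussian measures, dilation of sets, localization,
S-inequality, F\"ollmer drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
For Gaussian measures on separable Fr\'echet spaces, the S-inequality is extended
from symmetric convex sets to all Borel sets, dilated in the sense of Nazarov,
Sodin and Vol'berg. The price is an absolute additive constant, which cannot be
removed. The proof uses a localization by one dimensional Gaussian measures whose
lines meet a prescribed set. A dimension free subgaussian dilation inequality is
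also obtained for densities $e^{-V}$ on $\R^n$ with $I\leq V''\leq\kappa I$,
with the optimal order in $\kappa$.
\end{abstract}

\section{Introduction}

This note is concerned with the speed at which the dilations of an arbitrary set
exhaust a Gaussian measure. Throughout, $E$ is a separable Fr\'echet space, and
$m_{[x,y]}$ is the uniform distribution on the segment $[x,y]$ (a point mass if
$x=y$). The dilation of a Borel set $B\subset E$ with parameter $0<\delta<1$ is
\be
B^\delta=\big\{x\in E:\ m_{[x,y]}(B)>\delta\ \ \text{for some}\ y\in E\big\}.
\en
It contains $B$ and is universally measurable ([B-M], Section 5). If $B$ is open,
convex and symmetric, then $B^\delta=rB$, where, here and below,
$$
r=\frac{2}{\delta}-1 .
$$
The basic fact about this operation was found in $\R^n$ by Nazarov, Sodin and
Vol'berg. It was extended to $\alpha$-concave measures in [B-N] and [F], and to
infinite dimensional spaces by Bobkov and Melbourne.

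\vskip5mm
{\bf Theorem 1.1} ([N-S-V], [B-M]). {\it If $\mu$ is a log-concave probability
measure on $E$, then for every Borel set $B$ and $0<\delta<1$,
\be
1-\mu(B^\delta)\leq\big(1-\mu(B)\big)^{1/\delta}.
\en
}

The first infinite dimensional examples in [B-M] are the Gaussian measures. For
them, (1.2) shows that norms have exponential tails, although the true tails are
subgaussian. In fact, let $Z$ be a standard normal random variable and
$\Psi(t)=\P\{|Z|\leq t\}$. The S-inequality of Lata\l a and Oleszkiewicz [L-O]
states that, for a centered Gaussian measure $\gamma$ on a separable Banach space
and a closed symmetric convex set $B$,
\be
\Psi^{-1}\big(\gamma(rB)\big)\geq r\,\Psi^{-1}\big(\gamma(B)\big),
\en
with equality for strips. So for such sets the decay in (1.2) improves from
$e^{-c/\delta}$ to $e^{-c/\delta^2}$. Is this gain due to the convexity of the
set, or to the measure alone? It turns out that convexity accounts only for an
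additive constant in (1.3).

\vskip5mm
{\bf Theorem 1.2.} {\it Let $\gamma$ be a Gaussian measure on $E$, and let $B$ be a
Borel set with $\gamma(B)=\Psi(a)$, $0\leq a<\infty$. Then, for all $0<\delta<1$,
\be
1-\gamma(B^\delta)\leq\exp\Big\{-\frac12\,(ra-7)_+^2\Big\}.
\en
In particular,
\be
\Psi^{-1}\big(\gamma(B^\delta)\big)\geq r\,\Psi^{-1}\big(\gamma(B)\big)-8 .
\en
}

Strips show that the factor $r$ is optimal for each $\delta$. The constant 8 cannot
be replaced by a number less than $\sqrt{\pi/2}$, even on the line (Example 4.2).
We do not determine its best value. When $ra\leq7$ the theorem is void, and one has
to rely on (1.2).

Theorem 1.1 is proved by localization, with needles arising as limits of
restrictions of the measure to convex sets. Such an argument applies equally to
all convex restrictions of $\gamma$, and in that class (1.2) cannot be improved.
Indeed, the normal law conditioned on $[s,\infty)$ tends, after an affine change
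of variable, to the exponential law as $s\to\infty$, and for the latter (1.2) is an
equality when $B=[0,t]$. The same example rules out a proof based only on a lower
curvature bound. We therefore use needles of another kind. They are allowed to
cross each other, each is a Gaussian measure on a whole line, and all these lines
meet a given set.

\vskip5mm
{\bf Theorem 1.3.} {\it Let $\gamma$ be a Gaussian measure on $E$, and let $S$ be a
Borel set with $\gamma(S)=e^{-\ell^2/2}$, $0<\ell<\infty$. There exist a random
point $\xi\in S$, a random vector $\theta$ in the unit ball of the Cameron--Martin
space, and a random variable $\rho$ with
\be
\rho\geq\ell,\qquad \E\rho\leq\ell+3.8,
\en
having the following property. If $Z$ is independent of $(\xi,\theta,\rho)$, the
distribution $\tilde\gamma$ of $\xi+(\rho+Z)\theta$ satisfies, for some $c>0$,
\be
c\,\gamma\ \leq\ \tilde\gamma\ \leq\ \Big(1+\frac{1}{10}\,e^{-3\ell/4}\Big)\,c\,\gamma .
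\en
}

Thus, on average, the center of a needle lies about $\ell$ standard deviations away
from a point of $S$. This is what parallel needles give when $S$ is a half-space.

The method is not confined to Gaussian measures. A lower bound on the curvature
becomes sufficient once it is accompanied by an upper bound.

\vskip5mm
{\bf Theorem 1.4.} {\it Let $\mu$ be a probability measure on $\R^n$ with density
$e^{-V}$, where $V$ is of class $C^2$ and $I\leq V''\leq\kappa I$. For every Borel
set $B$ and $0<\delta<1$,
\be
1-\mu(B^\delta)\leq
\exp\Big\{-\frac12\,\Big(\frac{\mu(B)}{2\delta\sqrt{\kappa}}-3\Big)_+^2\Big\}.
\en
}

The order $1/(\kappa\delta^2)$ of the exponent is optimal (Example 5.1).

Among related results, the closest are (1.2), (1.3) and those of Tsuji. He studied
dilation under lower curvature bounds, and the infinitesimal problem
($\delta\to1$) for the Gaussian measure, on the line [T1] and for symmetric convex
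sets in $\R^n$ [T2]. The idea of estimating dilations along the segments of a
coupling appears in Bobkov's work with triangular maps [B]. Our coupling comes from
the drift of F\"ollmer [Fo]; such drifts were applied to geometric and entropic
inequalities by Borell [Bor] and Lehec [L1]. The device of rescaling this drift and
compensating by Girsanov's theorem was used by Eldan and Lee [E-L] and by Lehec [L2]
in their work on Talagrand's convolution problem. What is added here is to use all
multiples of the drift at once, and to read the Girsanov density, as a function of
the multiplier, as the density of a needle.

Section 2 introduces the drift and the identity it generates. Theorem 1.3 is proved
in Section 3, and Theorem 1.2 in Section 4. Section 5 treats Theorem 1.4. In
Section 6 the results are restated for the distributions of functions.

\section{The drift and its multiples}

Let $W=(W_t)_{0\leq t\leq1}$ be a standard Brownian motion in $\R^n$ with its
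augmented natural filtration $(\mathcal F_t)$. We write $\|\cdot\|$ for the norm of
$L^2([0,1];\R^n)$. Girsanov's theorem will only be needed for progressively
measurable processes $g$ with $\|g\|$ bounded by a constant. For these,
\be
R(g)=\exp\Big\{\int_0^1\langle g_t,dW_t\rangle-\frac12\,\|g\|^2\Big\}
\en
has mean one, and $W_t-\int_0^tg_s\,ds$ is a Brownian motion under the measure
$R(g)\,d\P$. For this and other facts of stochastic calculus, see [R-Y].

\vskip5mm
{\bf Lemma 2.1.} {\it Let $\Gamma\in\mathcal F_1$ and $\P(\Gamma)=e^{-L}$,
$0<L<\infty$. There is a progressively measurable process $h$ such that, with
$\tau=\|h\|^2$, we have $\Gamma=\{\tau<\infty\}$ a.s. Moreover, for $j\geq1$ let
$h^j_t=h_t$ if $\int_0^t|h_s|^2ds<j$, and $h^j_t=0$ otherwise. Then
$\|h^j\|^2=\min(\tau,j)$ and
\be
\int_0^1\langle h^j_t,dW_t\rangle\ \leq\ L+\frac12\,\|h^j\|^2\quad\text{a.s.},
\en
with equality on the event $\{\tau<j\}$.
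}

\vskip5mm
{\bf Proof.} Represent the martingale $M_t=\P(\Gamma\,|\,\mathcal F_t)$ as
$e^{-L}+\int_0^t\langle\sigma_s,dW_s\rangle$, and let $\zeta$ be its first zero
($\zeta=\infty$ if there is none). Put $h_t=\sigma_t/M_t$ for $t<\zeta$ and $h_t=0$
afterwards, and let $\tau_t=\int_0^t|h_s|^2ds$. By It\^o's formula,
\be
\log M_t=-L+\int_0^t\langle h_s,dW_s\rangle-\frac12\,\tau_t,\qquad t<\zeta .
\en
A non-negative martingale is absorbed at zero. Hence on $\Gamma$ the path of $M$ is
bounded away from zero, and $\tau<\infty$. Outside $\Gamma$, the left-hand side of
(2.3) tends to $-\infty$ as $t\uparrow\zeta$. Since a continuous local martingale
converges on the event where its quadratic variation stays bounded, this forces
$\tau_t\uparrow\infty$.

It follows that $\zeta_j=\min(1,\inf\{t:\tau_t\geq j\})$ is less than $\zeta$.
Now (2.2) is obtained from (2.3) at $t=\zeta_j$, as $M\leq1$. If $\tau<j$, then
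$\zeta_j=1$ and $M_1=1$.
\qed

\vskip5mm
Next we pass to the space $E$. All our statements are invariant under translations,
so $\gamma$ may be assumed centered. Let $(e_k)$ be an orthonormal basis, finite or
countable, of its Cameron--Martin space $\mathcal H$. For independent standard
normal $Z_k$, the series $\sum Z_ke_k$ converges a.s. in $E$, and its sum has
distribution $\gamma$ ([Bog], Theorem 3.5.1).

Take $n=1$, let $(\chi_k)$ be the Haar basis of $L^2[0,1]$, and put
$$
T\omega=\sum_k\Big(\int_0^1\chi_k\,d\omega\Big)\,e_k,\qquad\omega\in C[0,1].
$$
The coefficients are finite combinations of values of $\omega$. So the series
converges on a Borel linear subspace of $C[0,1]$ of full Wiener measure, on which $T$
is linear and Borel, and $TW$ has distribution $\gamma$. This subspace contains every
path $\omega=\int_0^\cdot g_s\,ds$ with $\|g\|<\infty$, and for such paths
$|T\omega|_{\mathcal H}\leq\|g\|$.

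Given a Borel set $S\subset E$ with $\gamma(S)=e^{-L}$, $0<L<\infty$, apply
Lemma 2.1 to $\Gamma=\{TW\in S\}$. On $\Gamma$ define
$$
\xi=TW,\qquad Y=T\Big(\int_0^\cdot h_s\,ds\Big),\qquad
D_\lambda=\exp\Big\{\lambda L+\frac{\lambda(1-\lambda)}{2}\,\tau\Big\}.
$$
Then $\xi\in S$ and $|Y|_{\mathcal H}^2\leq\tau$.

\vskip5mm
{\bf Lemma 2.2.} {\it For every Borel set $A\subset E$ and every $\lambda\in\R$,
\be
\E\big[1_A(\xi-\lambda Y)\,D_\lambda;\,\Gamma\big]\ \leq\ \gamma(A).
\en
If $\lambda>\frac12$, equality holds.
}

\vskip5mm
{\bf Proof.} Under $dQ_j=R(\lambda h^j)\,d\P$, the vector
$T(W-\lambda\int_0^\cdot h^j_s\,ds)$ has distribution $\gamma$. On $\{\tau<j\}$ this
vector equals $\xi-\lambda Y$, while $R(\lambda h^j)=D_\lambda$ by the equality in
(2.2). Therefore
$$
0\ \leq\ \gamma(A)-\E\big[1_A(\xi-\lambda Y)\,D_\lambda;\,\tau<j\big]\ \leq\
Q_j\{\tau\geq j\},
$$
and (2.4) follows by monotone convergence. Under $Q_j$, the left-hand side of (2.2)
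has mean $\lambda\,\E_{Q_j}\|h^j\|^2$. Hence
$(\lambda-\frac12)\,\E_{Q_j}\min(\tau,j)\leq L$. For $\lambda>\frac12$ this gives
$Q_j\{\tau\geq j\}\to0$.
\qed

\vskip5mm
It is convenient to write $\lambda=\frac{1+v}{2}$, so that
\be
D_{(1+v)/2}=\exp\Big\{\frac{1+v}{2}\,L+\frac{1-v^2}{8}\,\tau\Big\}.
\en
For $v>0$, Lemma 2.2 shows that $1_\Gamma D_{(1+v)/2}$ is a probability density.
Denote the corresponding expectation by $\E_v$.

\vskip5mm
{\bf Lemma 2.3.} {\it For $v>0$,
$$
\E_v\,\tau=\frac{2L}{v},\qquad \E_v\,\frac1\tau=\frac{v}{2L}+\frac{1}{L^2}.
$$
}

{\bf Proof.} Given $s\geq0$, compare (2.5) at $v$ and at $\sqrt{v^2+8s}$. Both
functions have integral one over $\Gamma$, whence
$$
\E_v\,e^{-s\tau}=\exp\Big\{-\frac L2\,\big(\sqrt{v^2+8s}-v\big)\Big\}.
$$
Differentiating at $s=0$ gives the first formula, and integrating over $s>0$ gives
the second.
\qed

\section{Gaussian needles}

For a fixed Brownian path, $\xi-\lambda Y$ runs along a line, and $D_\lambda$ is a
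Gaussian function of $\lambda$. So, averaging (2.4) over $\lambda$ with a Gaussian
weight produces Gaussian needles. A narrow weight makes the needles short, while a
wide one lets $\tau$ drift away from its best value $2L$. The two effects are
balanced when the variance of the weight is of order $1/\ell$.

We write $\phi$ and $\Phi$ for the density and the distribution function of $Z$, and
put $G=1-\Psi$. A shift of the variable of integration gives
\be
G(t)=e^{-t^2/2}\,\E\,e^{-t|Z|},\qquad t\geq0 .
\en

\vskip2mm
{\bf Proof of Theorem 1.3.} Keep the notation of Section 2, with $L=\ell^2/2$. Put
$K=6\ell+8$, and let $w$ be the normal density with mean 1 and variance $1/K$.

\vskip2mm
{\it Step} 1: The mixture. By Lemma 2.2, the measure
$$
\nu(A)=\E\Big[\int_{\R}1_A(\xi-\lambda Y)\,w(\lambda)D_\lambda\,d\lambda;\ \Gamma\Big]
$$
satisfies $p\gamma\leq\nu\leq\gamma$, where
$p=\int_{1/2}^\infty w(\lambda)\,d\lambda=\Phi(\sqrt K/2)$. By (3.1), the function
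$e^{t^2/2}G(t)$ decreases. Since $K/8=1+3\ell/4$, we get
$$
1-p\ \leq\ \big(1-\Phi(\sqrt2)\big)\,e^{-3\ell/4}\ \leq\ 0.08\,e^{-3\ell/4}.
$$
So $p\geq0.92$ and $1/p\leq1+\frac1{10}\,e^{-3\ell/4}$. Let $q=\nu(E)\geq p$. Then
$\tilde\gamma=\nu/q$ satisfies (1.7) with $c=p/q$.

As a function of $\lambda$, the product $w(\lambda)D_\lambda$ is proportional to
$$
\exp\Big\{-\frac{K+\tau}{2}\,\lambda^2+\Big(K+L+\frac\tau2\Big)\lambda\Big\},
$$
that is, to the density of $(\rho+Z)/\sqrt{K+\tau}$, where
$$
\rho=\frac{K+L+\tau/2}{\sqrt{K+\tau}} .
$$
Put $\theta=-Y/\sqrt{K+\tau}$, so that $|\theta|_{\mathcal H}\leq1$, and consider
$(\xi,\theta,\rho)$ under the probability measure
$$
d\Pi=\frac1q\,1_\Gamma\Big(\int_{\R}w(\lambda)D_\lambda\,d\lambda\Big)\,d\P .
$$
Then $\xi+(\rho+Z)\theta$ has distribution $\tilde\gamma$. It remains to check (1.6)
under $\Pi$.

\vskip2mm
{\it Step} 2: The mean of $\rho$ for a fixed multiplier. We have
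$$
\rho^2=K+2L+\frac{(L-\tau/2)^2}{K+\tau}.
$$
Thus $\rho\geq\ell$. Dropping $K$ from the denominator, we also get
$\rho^2\leq K+L+L^2/\tau+\tau/4$. For $v>0$, Lemma 2.3 now yields
$$
\E_v\,\rho^2\ \leq\ K+1+\ell^2\big(1+\psi(v)\big)^2,\qquad
\psi(v)=\frac{(1-\sqrt v)^2}{2\sqrt v}.
$$
As $K+1+\ell^2=(\ell+3)^2$, the triangle inequality in the plane gives
$\E_v\,\rho\leq\ell+3+\ell\psi(v)$. By (2.5), $D_{(1-v)/2}=e^{-vL}D_{(1+v)/2}$.
Since $\psi\geq0$, it follows that for all $v\neq0$, of either sign,
$$
\E\big[(\rho-\ell-3)\,D_{(1+v)/2};\,\Gamma\big]\ \leq\ \ell\,\psi(|v|).
$$
Let $\beta$ be a normal random variable with mean 1 and variance $4/K$. Integrating
against $w$, we obtain
\be
\E_\Pi\,\rho\ \leq\ \ell+3+\frac{\ell}{q}\ \E\,\psi(|\beta|).
\en

\vskip2mm
{\it Step} 3: The last expectation. For $v\geq\frac14$,
$$
\psi(v)=\frac{(1-v)^2}{2\sqrt v\,(1+\sqrt v)^2}\leq\frac49\,(1-v)^2 .
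$$
Since $(1-|\beta|)^2\leq(1-\beta)^2$, the event $|\beta|\geq\frac14$ contributes at
most $\frac{16}{9K}$. On $[-\frac14,\frac14]$ the density of $\beta$ is at most
$\frac12\sqrt K\,\phi(y)$ with $y=\frac38\sqrt K$, and
$\int_0^{1/4}\psi(v)\,dv=\frac7{24}$. So this interval contributes at most
$$
\frac{7}{24}\,\sqrt K\,\phi(y)=\frac{7}{24K}\,\Big(\frac83\Big)^3\,y^3\phi(y)
\leq\frac{2.6}{K},
$$
because $y^3\phi(y)\leq3^{3/2}\phi(\sqrt3)<0.463$. Altogether
$\E\,\psi(|\beta|)\leq4.4/K$, and the last term of (3.2) is at most
$4.4/(6\cdot0.92)<0.8$.
\qed

\section{The one dimensional bound and proof of Theorem 1.2}

We need a few properties of $G$ on $[0,\infty)$. From (3.1) and Jensen's inequality,
\be
e^{-(t+1)^2/2}\leq G(t)\leq e^{-t^2/2}.
\en
The function $G$ is convex and log-concave, with $G(0)=1$ and
$G'(0)=-\sqrt{2/\pi}$. Log-concavity implies
\be
G(s+t)\leq G(s)\,G(t),\qquad
G\Big(\frac{\sqrt{2\pi}}{r}\Big)\leq e^{-2/r}\leq\frac{r}{r+2}.
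\en
It also implies that $O=\Psi/G=1/G-1$ is convex. As $O(0)=0$, we have
\be
s\,O(t)\leq O(st),\qquad s\geq1 .
\en

\vskip2mm
{\bf Lemma 4.1.} {\it Let $C\subset\R$ be a Borel set with $0\notin C^\delta$, and
let $\rho$ be a number such that $(r-1)\rho\geq\sqrt{2\pi}$. Then
$$
\P\{\rho+Z\in C\}\ \leq\ \Psi\Big(\frac{\rho+\sqrt{2\pi}}{r}\Big).
$$
}

{\bf Proof.} Put $I_s=[\rho-s,\rho+s]$ and $t=\rho/r$, so that
$\delta\rho=(2-\delta)t$. The set $C$ occupies at most the fraction $\delta$ of any
interval with an endpoint at 0. Hence its Lebesgue measure in $I_s$ is at most
$\delta(\rho+s)+\delta(s-\rho)_+$, and
$$
|I_s\setminus C|\ \geq\ (2-\delta)(s-t)_+-\delta\,(s-\rho)_+,\qquad s>0.
$$
Now use $\phi(x)=\int_{|x|}^\infty s\phi(s)\,ds$ and
$\int_0^\infty(s-t)_+\,s\phi(s)\,ds=\frac12G(t)$. Since $\delta=\frac2{r+1}$,
$$
\P\{\rho+Z\notin C\}=\int_0^\infty|I_s\setminus C|\,s\phi(s)\,ds\ \geq\
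\frac{r\,G(t)-G(\rho)}{r+1}.
$$
By the hypothesis, $\rho-t\geq\sqrt{2\pi}/r$, so (4.2) gives
$G(\rho)\leq\frac{r}{r+2}\,G(t)$. Applying (4.2) once more,
$$
\P\{\rho+Z\notin C\}\ \geq\ \frac{r}{r+2}\,G(t)\ \geq\
G\Big(t+\frac{\sqrt{2\pi}}{r}\Big).
$$
\qed

\vskip5mm
{\bf Proof of Theorem 1.2.} Choose a Borel set $S\subset E\setminus B^\delta$ with
$\gamma(S)=1-\gamma(B^\delta)$. If $\gamma(S)=0$, there is nothing to prove, and if
$\gamma(S)=1$, then $a=0$. So let $\gamma(S)=e^{-\ell^2/2}$ with $0<\ell<\infty$.
We have to show that $ra\leq\ell+7$.

Since $S$ and $B$ are disjoint, (4.1) gives $a\leq\ell$. This settles the case
$(r-1)\ell\leq\sqrt{2\pi}$. In the opposite case, take $(\xi,\theta,\rho)$ from
Theorem 1.3. As $\xi\notin B^\delta$, the set $C=\{t\in\R:\xi+t\theta\in B\}$
satisfies $0\notin C^\delta$. As $\rho\geq\ell$, Lemma 4.1 applies conditionally on
$(\xi,\theta,\rho)$. By the concavity of $\Psi$ and (1.6),
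$$
\tilde\gamma(B)\leq\E\,\Psi\Big(\frac{\rho+\sqrt{2\pi}}{r}\Big)\leq\Psi(b),
\qquad b=\frac{\ell+6.31}{r}.
$$
Put $\ep=\frac1{10}\,e^{-3\ell/4}$. Using (1.7) for $B$ and for its complement, and
then (4.3), we get
$$
O(a)=\frac{\gamma(B)}{1-\gamma(B)}\leq
(1+\ep)\,\frac{\tilde\gamma(B)}{1-\tilde\gamma(B)}\leq
(1+\ep)\,O(b)\leq O\big((1+\ep)b\big).
$$
The function $O$ is strictly increasing, so
$$
ra\leq(1+\ep)(\ell+6.31)\leq\ell+6.31+0.631<\ell+7 .
$$
This is (1.4). If $ra\geq8$, its right-hand side is at most $G(ra-8)$ by (4.1),
which gives (1.5). For $ra<8$, (1.5) is trivial.
\qed

\vskip5mm
{\bf Example 4.2.} Let $\gamma$ be the standard Gaussian measure on $\R$. Fix $t>0$
and put
$$
B=[-t,t]\ \cup\ \bigcup_{k\geq1}\,[-t-k\delta,\ -t-k\delta+\delta^2].
$$
Let $x\geq rt$, so that $2t\leq\delta(x+t)$. For $y\leq-t$ we have
$|B\cap[y,-t]|\leq\delta(-t-y)$, and hence $|B\cap[y,x]|\leq\delta(x-y)$. For
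$|y|\leq t$ this inequality reads $t-y\leq\delta(x-y)$ and follows from the case
$y=-t$. For $y>t$ the segment misses $B$. Thus $x\notin B^\delta$, and
$1-\gamma(B^\delta)\geq\frac12\,G(rt)$. By (3.1),
$$
\Psi^{-1}\big(\gamma(B^\delta)\big)\leq rt+\frac{\log2}{rt}.
$$
On the other hand, $\gamma(B)=\Psi(t)+\delta\,(1-\Phi(t))+o(\delta)$ as
$\delta\to0$, so
$$
r\,\Psi^{-1}\big(\gamma(B)\big)=rt+\frac{1-\Phi(t)}{\phi(t)}+o(1).
$$
The last ratio tends to $\sqrt{\pi/2}$ as $t\to0$. So (1.5) fails with any constant
less than $\sqrt{\pi/2}$, and the loss does not disappear for small $\delta$.

\vskip5mm
{\bf Remark.} No infinite dimensional log-concave probability measure $\mu$ on $E$
satisfies (1.5) with a factor larger than $r$, whatever the additive constant.
Indeed, $\mu$ has isotropic affine images in every dimension. Klartag's central
limit theorem [K] then provides continuous affine functionals $f_k$ converging in
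distribution to $Z$. For $B_k=\{|f_k|<a\}$ we get $\mu(B_k)\to\Psi(a)$ and
$\mu(B_k^\delta)\to\Psi(ra)$, where $a$ may be arbitrarily large.

\section{Two-sided curvature bounds}

For the measures of Theorem 1.4, the Brownian motion is replaced by a diffusion.
The Girsanov density is then no longer explicit, but its variation in $\lambda$ can
still be controlled.

\vskip5mm
{\bf Proof of Theorem 1.4.} As before, let $S\subset\R^n\setminus B^\delta$ be a Borel
set of measure $1-\mu(B^\delta)=e^{-L}$, where we may assume that $L=\ell^2/2$ with
$0<\ell<\infty$. We have to prove that
\be
\mu(B)\leq2\delta\sqrt\kappa\,(\ell+3).
\en

\vskip2mm
{\it Step} 1: F\"ollmer's process for $\mu$. This step is standard, cf. [L1], [M-S].
Let $e^{-U}$ be the density of $\mu$ with respect to the standard Gaussian measure,
so that $0\leq U''\leq kI$ with $k=\kappa-1$. Define
$$
U_t(x)=-\log\E\,e^{-U(x+W_1-W_t)},\qquad k_t=\frac{k}{1+k(1-t)} .
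$$
Then
\be
0\leq U_t''\leq k_tI,\qquad\int_0^1k_t^2\,dt=\frac{k^2}{1+k}\leq k .
\en
The lower bound is Pr\'ekopa's theorem. For the upper bound, write
$e^{-U(y)}=e^{-k|y|^2/2}f(y)$ with $f$ log-convex. Completing the square, with
$s=1-t$,
$$
e^{-U_t(x)}=(1+ks)^{-n/2}\,e^{-k_t|x|^2/2}\
\E f\Big(\frac{x}{1+ks}+\sqrt{\frac{s}{1+ks}}\ W_1\Big),
$$
and a mixture of log-convex functions is log-convex.

The field $b_t=\nabla U_t$ is monotone, uniformly Lipschitz, and continuous in $t$.
So the equation
\be
dX_t=dW_t-b_t(X_t)\,dt,\qquad X_0=0,
\en
has a unique solution for every continuous driving path. Moreover, $X_1$ has
distribution $\mu$. Indeed, $e^{-U_t(W_t)}$ is a martingale, and under
$e^{-U(W_1)}\,d\P$ the process $W$ is a weak solution of (5.3) with terminal law $\mu$.

\vskip2mm
{\it Step} 2: A line of solutions. Apply Lemma 2.1 to $\Gamma=\{X_1\in S\}$. Fix $j$
and write $h$ for $h^j$. Let $H$ be the adapted process solving
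$$
H_t'=h_t-b_t(X_t)+b_t(X_t-H_t),\qquad H_0=0 .
$$
By monotonicity, $\langle H_t',H_t\rangle\leq|h_t|\,|H_t|$, so that
$|H_t|\leq\int_0^1|h_s|\,ds\leq\|h\|$. Put
$$
g^\lambda_t=\lambda H_t'+b_t(X_t)-b_t(X_t-\lambda H_t).
$$
Then $g^0=0$, $g^1=h$, and
$$
\frac{\partial g_t^\lambda}{\partial\lambda}=
h_t+\Big[U_t''(X_t-\lambda H_t)-\int_0^1U_t''(X_t-sH_t)\,ds\Big]H_t .
$$
By (5.2), the matrix in brackets has norm at most $k_t$. Since
$1+\sqrt k\leq\sqrt{2\kappa}$, we obtain
\be
\|g^\lambda-g^{\lambda'}\|\leq\sqrt{2\kappa}\ |\lambda-\lambda'|\ \|h\| .
\en
In particular, $\|g^\lambda\|$ is bounded. Put $R_\lambda=R(g^\lambda)$ and
$dQ_\lambda=R_\lambda\,d\P$. The process $X-\lambda H$ solves (5.3) with $W$ replaced
by $W-\int_0^\cdot g^\lambda_s\,ds$, which is a $Q_\lambda$-Brownian motion. Hence
\be
\mu(B)=\E\big[1_B(X_1-\lambda H_1)\,R_\lambda\big]\qquad\text{for every }\lambda .
\en

\vskip2mm
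{\it Step} 3: Variation of the density. Let $\eta=1/(4\sqrt{2\kappa})$ and
$\lambda,\lambda'\in[1-\eta,1]$. By (5.4), $\|g^\lambda-h\|\leq\frac14\|h\|$.
Taking the $Q_\lambda$-expectation in (2.2), we find
$$
\frac34\,\E_{Q_\lambda}\|h\|^2\leq
\E_{Q_\lambda}\int_0^1\langle h_t,g^\lambda_t\rangle\,dt\leq
L+\frac12\,\E_{Q_\lambda}\|h\|^2 .
$$
So $\E_{Q_\lambda}\|h\|^2\leq2\ell^2$. As $\|h\|^2=j$ outside $\Gamma$,
\be
1-Q_\lambda(\Gamma)\leq2\ell^2/j .
\en
The relative entropy of $Q_\lambda$ with respect to $Q_{\lambda'}$ equals
$\frac12\,\E_{Q_\lambda}\|g^\lambda-g^{\lambda'}\|^2$. By Pinsker's inequality and
(5.4),
\be
\E\,|R_\lambda-R_{\lambda'}|\leq2\ell\sqrt\kappa\ |\lambda-\lambda'| .
\en

\vskip2mm
{\it Step} 4: Summation by parts. For $0\leq i\leq N$, put
$\lambda_i=1-\eta+i\eta/N$ and
$$
F_i=1_\Gamma\int_{\lambda_0}^{\lambda_i}1_B(X_1-\lambda H_1)\,d\lambda .
$$
On $\Gamma$ we have $X_1\notin B^\delta$, so $0\leq F_i\leq\delta$. Integrate (5.5)
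over $[1-\eta,1]$, restricting the expectation to $\Gamma$ and replacing $R_\lambda$
by $R_{\lambda_i}$ on $[\lambda_{i-1},\lambda_i]$. By (5.6) and (5.7),
$$
\eta\,\mu(B)\ \leq\ \E\sum_{i=1}^N(F_i-F_{i-1})\,R_{\lambda_i}
+\frac{2\ell^2}{j}+\frac{2\ell\sqrt\kappa}{N}.
$$
The sum equals $F_NR_1+\sum_{i=1}^{N-1}F_i\,(R_{\lambda_i}-R_{\lambda_{i+1}})$. By
(5.7), its expectation is at most $\delta\,(1+2\ell\sqrt\kappa\,\eta)$. Letting $N$
and $j$ tend to infinity, we arrive at
$\mu(B)\leq2\delta\sqrt\kappa\,(\ell+2\sqrt2)$, which implies (5.1).
\qed

\vskip5mm
{\bf Example 5.1.} Let $\mu$ have a density on $\R$ proportional to $e^{-V}$, where
$$
V(x)=\frac{x^2}{2}+\sqrt{1+(\kappa-1)x^2}.
$$
Then $1\leq V''\leq\kappa$. Moreover, $V(x)\geq\sqrt\kappa\,|x|$ everywhere, and
$V\leq2$ on $B=(-\kappa^{-1/2},\kappa^{-1/2})$. Hence $\mu(B)\geq e^{-2}$ for all
$\kappa\geq1$. On the other hand, $B^\delta=rB$, so
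$$
\log\big(1-\mu(B^\delta)\big)\sim-\frac{2}{\kappa\delta^2}\qquad(\delta\to0).
$$
Thus the exponent in (1.8) is attained up to an absolute factor.

\section{Tails and small values of functions}

Following [B-N] and [B-M], define the modulus of regularity of a Borel function
$u:E\to\R$, not identically zero, by
$$
\delta_u(\ep)=\sup\ m_{[x,y]}\big\{z:\,|u(z)|\leq\ep\,|u(x)|\big\},\qquad0<\ep<1,
$$
where $x,y\in E$ and $u(x)\neq0$. If $B=\{|u|\leq s\}$ with $s>0$, this definition
shows that
\be
\{|u|\geq s/\ep\}\subset E\setminus B^\delta\qquad
\text{whenever}\ \ \delta_u(\ep)\leq\delta .
\en
So Theorem 1.2 immediately gives the following.

\vskip5mm
{\bf Corollary 6.1.} {\it Let $\gamma$ be a Gaussian measure on $E$, and let $m>0$ be
a median of $|u|$ under $\gamma$. If $t>1$, $0<\delta<1$ and
$\delta_u(1/t)\leq\delta$, then
$$
\gamma\{|u|\geq mt\}\leq
\exp\Big\{-\frac12\Big(\Big(\frac2\delta-1\Big)a_0-7\Big)_+^2\Big\},
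\qquad a_0=\Psi^{-1}(1/2).
$$
}

The bound available for all log-concave measures is $2^{-1/\delta}$ ([B-M],
Corollary 7.2). For a linear functional, $\delta_u(1/t)=\frac{2}{t+1}$. If it is
centered and non-degenerate, its tail equals $G(a_0t)$, so the constant $a_0$
cannot be increased.

\vskip5mm
{\bf Corollary 6.2.} {\it Let $\mu$ be as in Theorem 1.4, or let $\mu$ be a Gaussian
measure on $E$ and $\kappa=1$. Suppose that $\delta_u(\ep)\leq A\ep$ for all
$0<\ep<1$, where $A\geq1$. Then $u$ has finite moments of all orders, and for all
$p\geq1$ and $s>0$,
\be
\|u\|_{L^p(\mu)}\ \mu\{|u|\leq s\}\ \leq\ 9A\sqrt{\kappa p}\ s .
\en
}

{\bf Proof.} Since $\Psi(a)\leq0.8\,a$ and $r\geq1/\delta$, the inequality
$ra\leq\ell+7$ implies (5.1) with $\kappa=1$. So (1.8) holds in both cases. Suppose
that $q=\mu\{|u|\leq s\}>0$, as is true for large $s$. For $t>As$, apply (6.1) with
$\ep=s/t$ and $\delta=As/t$ to get
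$$
\mu\{|u|\geq t\}\leq
\exp\Big\{-\frac12\Big(\frac{qt}{2As\sqrt\kappa}-3\Big)_+^2\Big\}.
$$
For $t\leq As$ the right-hand side equals 1. Thus $q|u|/(2As\sqrt\kappa)$ is
stochastically dominated by $3+\sqrt{2\mathcal E}$, where $\mathcal E$ is a standard
exponential random variable. The $L^p$-norm of this sum is at most
$3+\sqrt{2p}\leq\frac92\sqrt p$.
\qed

\vskip5mm
The hypothesis holds for semi-norms with $A=2$. By the Remez inequality, it holds
with $A=4$ for $u=|P|^{1/d}$, where $P$ is a real polynomial of degree $d$. By
Nazarov's form of Tur\'an's lemma [N], it holds with an absolute constant $A$ for
$$
u(x)=\Big|\sum_{k=0}^dc_k\,e^{if_k(x)}\Big|^{1/d},
$$
with arbitrary complex $c_k$ and real continuous linear functionals $f_k$. For general
log-concave measures, bounds of the type (6.2) hold with $p$ in place of
$\sqrt{\kappa p}$ (cf. [C-W], [N-S-V]), and the exponential law shows that this order
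is necessary in that class.

\end{document}
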